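# Constraint-Aware Experimentation: Near-Optimal Sampling for Targeting under Budgets, Quotas and Fairness Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms experiment to decide whom to target, and the decision must usually respect budgets, quotas or fairness rules. Such constraints tie customers together and leave exponentially many policies to compare. We ask whether the firm can still choose its sample almost as well as the Bayes-optimal sequential design. We assume a known Gaussian prior with arbitrary correlations, Gaussian noise, a bounded signal-to-noise ratio per customer, and known convex constraints on treatment probabilities.

We give a batched sampling rule whose guarantee depends on the edge directions of the feasible set rather than on the number of policies. Suppose there are $N$ customers, a fixed number of offers, any number of nested quotas, and further constraints on $m$ linear aggregates. Suppose some sequential design reaches expected profit loss $\rho$ with $n$ customers, where $\rho$ is at least an inverse-polynomial fraction of prior uncertainty. Then our rule reaches loss $O((m+1)\log N)\,\rho$ with $O((m+1)\log N\log\log N)$ batches of size $n$.

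We also show why the structure of the constraints matters. For some convex constraints, every near-optimal design needs polynomially many batches in $m$. With quotas on two crossing segmentations, no polynomial-time design comes within polylogarithmic factors of the optimum unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Key words:** policy learning, constrained targeting, Bayesian experimental design, adaptive experiments, approximation algorithms

## 1. Introduction

A firm that runs an experiment to learn a targeting policy must decide whom to enroll. Chen, Ascarza and Netzer (2025) argue that profit should guide this choice. They enroll the customers with the highest *expected profit loss* (EPL), and they report that two stages often capture most of the benefit. Their firm may treat any customer whose effect exceeds the cost. The first open direction they list is sampling when the policy must obey budget or fairness constraints.

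Constraints change the problem. Without them, the firm makes one small decision per customer. With them, it makes a single decision with exponentially many options. A guarantee that grows with the logarithm of the number of policies is of no use here, because that logarithm can be of the order of the customer base.

We study this problem under an arbitrary Gaussian prior with Gaussian noise. Our benchmark is the best sequential design: it has unlimited computing power and revises its plan after every customer.

The paper makes three contributions.

First, we give a sampling rule that is competitive with this benchmark under convex constraints (Proposition 1). It enrolls the customers whose outcomes covary most with the optimal allocation and its profits. The extra loss and the extra sample are governed by the logarithm of the number of *edge directions* of the underlying policy polytope. Nested quotas and matroid constraints have only quadratically many such directions, and each further constrained aggregate adds one logarithmic term.

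Second, we show that the number of batches must grow polynomially with the number of aggregates in the worst case (Proposition 2). This bound is unconditional.

Third, under a standard complexity assumption, we separate two ordinary kinds of quota (Proposition 3). Nested quotas admit an efficient near-optimal design. Quotas on two crossing segmentations do not, although the final allocation is just a bipartite matching problem.

## 2. Problem Formulation

Consider a firm that can mail 1,000 catalogs and has two segments of 1,000 customers. It is nearly certain that mailing either segment is profitable, but it does not know which is better. Compared with the mailing cost, no customer is at risk of being mistargeted, so every EPL is close to zero. Yet the firm's decision is open. Under constraints, the relevant uncertainty concerns exchanges between customers.

### 2.1. Formal Setup

**Firm's objective.** There are $N$ customers, a control condition and $K$ treatments. Let $\tau_{ia}$ be the incremental profit, net of cost, from giving treatment $a$ to customer $i$. A policy is a vector $\pi\in[0,1]^{NK}$ of treatment probabilities with $\sum_a\pi_{ia}\le1$. It must lie in a known, nonempty set $\Pi$. With full information the firm would earn

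$$V(\tau)=\max_{\pi\in\Pi}\langle\pi,\tau\rangle .$$

**Assumption 1 (Constraints).** *$\Pi=\{\pi\in\Pi_0:A\pi\in\mathcal C\}$. Here $\Pi_0$ is a polytope of policies whose edges have at most $M\ge2$ distinct directions, $A$ is a real matrix with $m\ge0$ rows, and $\mathcal C\subseteq\mathbb R^m$ is closed and convex.*

The rows of $A$ measure aggregates such as spending or group shares. Section 4.3 gives examples.

**Firm's inference problem.** Some or all customers are eligible for the experiment, and each can be enrolled once. As in Chen et al. (2025), the firm chooses whom to enroll, while assignment is random. Customer $j$'s assignment $W_j$ is drawn independently from a known distribution and is revealed at enrollment.

**Assumption 2 (Gaussian model).** *There is a latent vector $Z\sim\mathcal N(0,\mathrm{Id}_D)$ with $\tau=\tau_0+\Theta Z$. Customer $j$'s outcome, centered and divided by its noise standard deviation, is*

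$$Y_j=\langle k_j(W_j),Z\rangle+\xi_j ,$$

*with independent standard normal errors $\xi_j$. The quantities $\tau_0$, $\Theta$ and $k_j(\cdot)$ are known, and $\|k_j(w)\|^2\le\kappa$ for all $j$ and $w$.*

This covers every Gaussian process prior on baseline outcomes and treatment effects, with any mean and kernel. The constant $\kappa$ bounds the ratio of prior variance to noise variance for one outcome. We measure total prior uncertainty by $S=\sum_{i,a}\mathrm{sd}(\tau_{ia})$.

**Designs.** A design enrolls customers one at a time, using all earlier observations and possibly randomizing. It then returns a policy $\hat\pi\in\Pi$. Its *loss* is

$$\mathbb E\big[V(\tau)-\langle\hat\pi,\tau\rangle\big],$$

so minimizing loss is the same as maximizing expected profit. A *batched* design sees outcomes only at the end of each batch. Under any design, once a set $I$ has been enrolled, the posterior of $Z$ is Gaussian with covariance

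$$\Sigma(I)=\Big(\mathrm{Id}+\sum_{j\in I}k_jk_j^\top\Big)^{-1},\qquad k_j=k_j(W_j).$$

Section 3 reviews earlier work. Section 4 presents the design and its guarantee, Section 5 gives the lower bounds, and Section 6 concludes.

## 3. Related Literature

**Targeting under constraints.** Bhattacharya and Dupas (2012) and Lu, Simester and Zhu (2023) choose constrained policies from given data. Chen et al. (2025) choose the sample, without constraints. They state a $(1-1/e)$ bound for an oracle version of EPL against the best fixed sample, under regularity conditions on a local estimator. Higbee (2026) is closest to our question. He designs a second experimental wave for constrained policy choice and proves asymptotic optimality, for a fixed finite-dimensional model with locally strongly concave welfare. Our guarantee is finite-sample, is free of the dimension of the model, and holds against fully sequential designs.

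**Bayesian sequential design.** The knowledge gradient (Frazier, Powell and Dayanik 2009) and related one-step rules are consistent (Bect, Bachoc and Ginsbourger 2019). The finite-time bound of Wang and Powell (2018) assumes submodularity. Guha and Munagala (2007) give approximation algorithms for independent alternatives. Golovin, Krause and Ray (2010) and Chen, Hassani and Krause (2017) allow dependence over a finite hypothesis space. Their overhead grows with the logarithm of the size of that space, and hence with the dimension of a discretized prior.

**Combinatorial pure exploration.** Chen, Lin, King, Lyu and Chen (2014) use exchange structure to bound the cost of identifying the best feasible set. Katz-Samuels et al. (2020) use Gaussian widths and an optimization oracle. These frequentist results concern identifying the optimum. A Bayes-optimal design may instead settle for a nearly optimal policy that is cheap to learn, and this possibility drives our hardness result.

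**Ideas we borrow.** With one treatment and no constraints, our score is the targeted variance criterion of Picheny et al. (2010) with zero tolerance. Hessian-weighted design appears in Wagenmaker, Simchowitz and Jamieson (2021). Our potential resembles the posterior diameter of Tosh and Hsu (2020). Onn and Rothblum (2004) use edge directions as a complexity measure in optimization.

In the proofs, the resampling step is modeled on O'Donnell et al. (2005). The stability lemma is related to Gaussian comparison and anti-concentration for maxima (Chernozhukov, Chetverikov and Kato 2015). The greedy step adapts the known analysis of Bayesian A-optimal design (Bian et al. 2017). Proposition 2 uses pointer chasing (Nisan and Wigderson 1993) on a branching random walk.

## 4. Methodology

### 4.1. Sampling Strategy: Curvature Sampling

Let the current posterior be $Z\sim\mathcal N(\mu,\Sigma)$, and let $\bar\tau$ be the posterior mean of $\tau$. Let $\pi^*(z)$ be a measurable choice of optimal policy when $Z=z$. With expectations under this posterior, define

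$$L=\mathbb EV(\tau)-V(\bar\tau),\qquad U=\mathbb E\langle\pi^*(Z),\tau-\bar\tau\rangle,\qquad H=\mathbb E\big[\Theta^\top\pi^*(Z)(Z-\mu)^\top\big]\Sigma^{-1}.\tag{1}$$

Here $L$ is the loss from stopping now. The quantity $U$ is the loss from deploying the policy that is optimal for an independent posterior draw, so $L\le U$. The matrix $H$ is the Hessian of expected full-information profit with respect to $\mu$, and $U=\operatorname{tr}(H\Sigma)$. Our design reduces $U$ greedily.

**Algorithm 1. Curvature Sampling**

**Input:** batch size $b$ and number of batches $B$.

For each batch:

1. Compute $H$ from the current posterior, or estimate it by averaging over $J$ posterior draws in (1). Set $\Gamma=\Sigma$.
2. Repeat $b$ times, or until no eligible customer remains:
   - Enroll the remaining eligible customer $j$ with the largest score
$$\mathbb E_{W_j}\left[\frac{k_j^\top\Gamma H\Gamma k_j}{1+k_j^\top\Gamma k_j}\right].$$
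   - Draw $W_j$ and replace $\Gamma$ by $(\Gamma^{-1}+k_jk_j^\top)^{-1}$.
3. Observe the outcomes and update the posterior.

**Return:** a feasible policy that maximizes posterior expected profit.

At the start of a batch, the score is the average over assignments of

$$\sum_{i,a}\frac{\operatorname{Cov}(\pi^*_{ia},Y_j)\operatorname{Cov}(\tau_{ia},Y_j)}{\operatorname{Var}(Y_j)} .$$

A customer is therefore valued for what their outcome reveals about the whole allocation. The constraints enter only through $\pi^*$.

### 4.2. Theoretical Guarantee of Curvature Sampling

**Proposition 1 (Near-Optimality under Constraints).** *Let Assumptions 1 and 2 hold. Suppose some design enrolls at most $n\ge1$ customers and has loss at most $\rho>0$. Define*

$$\ell=\log(3+2S/\rho),\qquad\Lambda=(m+1)\log M+\ell .$$

*If $1\le b\le(1+\kappa)n$ and*

$$bB\ge64(1+\kappa)\,n\,\Lambda\log\ell ,$$

*then Algorithm 1 has loss at most $261\,\Lambda\rho$. This holds with exact $H$, and also when $H$ is estimated from $J\ge4D((1+\kappa)nS/\rho)^2$ draws per batch.*

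*Proof.* See Web Appendix A. □

Each draw requires one solution of the firm's deployment problem. The design therefore uses a number of solver calls and arithmetic operations that is polynomial in the instance size, $n$, $\kappa$ and $S/\rho$. With $b=1$ and exact $H$ it has no tuning parameter, and the guarantee holds for all $n$ and $\rho$ at once.

The main difficulty is that a sequential benchmark can follow leads that no single batch anticipates. We show that if it removes little $H$-weighted variance, then some random policy that is *independent of its data* is nearly optimal. When there are few edge directions, this forces the benchmark's own loss to be large. So whenever the benchmark is far ahead of us, a greedy batch makes progress.

### 4.3. Which Constraints Are Covered

**Nested quotas.** Suppose the firm bounds the expected number of treated customers, above or below, in groups that are pairwise nested or disjoint. Stores within regions within countries are an example.

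Together with the per-customer constraints, these are bounds on sums over nested or disjoint sets of coordinates. The constraints that are tight along an edge span the same space as the indicators of some disjoint sets. The edge is therefore parallel to a unit vector or to a difference of two unit vectors. Hence we may take $M=(NK+1)^2$, however many quotas there are.

**Matroid constraints.** With one treatment, the same directions suffice when the allowed target groups are the independent sets or bases of any matroid (Topkis 1984).

**Budgets, capacities and fairness.** A budget with known customer-specific costs uses one row of $A$. Separate capacities for the treatments use $K$ rows. Any convex restriction on the treatment rates of $g$ possibly overlapping groups uses $g$ rows. Bounds on pairwise gaps, on their variance or on their Gini coefficient are all of this kind.

For nested quotas or a matroid, combined with $m$ such rows, $\Lambda=O((m+1)\log(NK+1)+\ell)$.

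### 4.4. Why Simpler Rules Do Not Suffice

Neither posterior EPL sampling nor the knowledge gradient has such a guarantee, even without constraints. Let $\phi$ be the standard normal density and $\psi(z)=\mathbb E(\xi-z)_+$ for standard normal $\xi$. For $z\ge0$, the usual Mills ratio bounds give $\phi(z)/(z^2+3)\le\psi(z)\le\phi(z)$.

Fix an integer $c\ge1$ and take one treatment. A segment of $n^{c+1}$ customers shares one net effect with prior $\mathcal N(1,1)$. Another $n^c$ customers have independent $\mathcal N(0,2)$ effects. Each outcome reveals the customer's effect with noise variance $v=2\log N$.

The independent customers have the larger EPL, since $\sqrt2\psi(0)>\psi(1)$. They also have the larger one-step gain in expected profit. With $r=(1+v)^{-1/2}$, their gain exceeds $r\phi(0)$, while that of a segment member is at most $Nr\psi(1/r)<r\phi(0)$.

Both rules thus spend their first $n^c$ enrollments outside the segment, and they lose at least $n^{c+1}\psi(1)$. Enrolling $n$ segment members loses at most $n^cv$, by (A3) below. The ratio is at least $n/(26\log N)$.

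## 5. Limits of Constraint-Aware Experimentation

### 5.1. Many Constraints Can Require Many Batches

The number of batches in Proposition 1 is linear in $m$. Some polynomial dependence is unavoidable.

**Proposition 2 (Lower Bound on the Number of Batches).** *For every sufficiently large $B$, there are $n$, $\rho$ and an instance satisfying Assumptions 1 and 2, with one treatment, $\kappa=1$, $m\le N\le B^{64}$, $M=N$ and $S/\rho\le N$, such that:*

1. *some sequential design with $n$ enrollments has loss at most $\rho$;*
2. *every design with at most $B$ batches and at most $Bn$ enrollments in total has loss at least $B\rho$.*

*Proof.* See Web Appendix B. □

In particular, no design with a fixed number of stages is near-optimal for all convex constraints.

### 5.2. Crossing Quotas Are Computationally Intractable

Suppose a design is given an instance, together with $n$ and $\rho$ such that loss $\rho$ is attainable with $n$ enrollments. Call it *$(\alpha,\alpha')$-competitive* if it always enrolls at most $\alpha n$ customers and has loss at most $\alpha'\rho$. Call it *efficient* if it runs in randomized time polynomial in the instance size and $S/\rho$.

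**Proposition 3 (Computational Hardness).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and consider instances with one treatment and $\kappa=1$.*

*(a) Suppose the constraints are quotas on the cells of two partitions of the customers. For every fixed $\varepsilon\in(0,1)$, no efficient design is $\big(2^{(\log N)^{1-\varepsilon}},N^{1/107}\big)$-competitive, even when $S/\rho\le N$.*

*(b) Even without constraints, no efficient design is $(\alpha,\alpha)$-competitive for any constant $\alpha$.*

*Proof.* See Web Appendix C. □

With one partition and $S/\rho\le N$, Proposition 1 gives the factors $O(\log N\log\log N)$ and $O(\log N)$. Part (a) shows that adding a second partition rules out every polylogarithmic guarantee. Part (b) shows that the two factors in Proposition 1 cannot both be made constant.

## 6. Conclusion

In the Gaussian model, a firm can sample nearly as well as the best sequential design under nested quotas and a few further convex constraints. What matters is the variety of elementary exchanges between feasible policies, not the number of policies.

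**Managerial Implications.** The rule needs only posterior draws and the optimizer that the firm already uses for deployment. Assignment stays random, and outcomes are needed only between batches. Adding quotas within a hierarchy does not weaken the guarantee. Imposing quotas on a second, fine, crossing segmentation can remove it.

**Limitations and Future Directions.** The prior, noise variances and constraints are taken as known, so budgets that depend on unknown redemption rates are not covered. Constraints apply to treatment probabilities, and optimal policies may randomize. The constants are large, and we have not tested the rule on data.

The lower bounds are worst-case constructions in which only some customers are eligible, and the feasible set in Proposition 2 is artificial. We do not determine the best logarithmic factors or the best exponent of $m$.

## References

Bect, J., Bachoc, F., and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25(4A).

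Bhattacharya, D. and Dupas, P. (2012). Inferring welfare maximizing treatment assignment under budget constraints. *Journal of Econometrics*, 167(1).

Bian, A. A., Buhmann, J. M., Krause, A., and Tschiatschek, S. (2017). Guarantees for greedy maximization of non-submodular functions with applications. *ICML*.

Chen, S., Lin, T., King, I., Lyu, M. R., and Chen, W. (2014). Combinatorial pure exploration of multi-armed bandits. *NeurIPS*.

Chen, Y., Hassani, S. H., and Krause, A. (2017). Near-optimal Bayesian active learning with correlated and noisy tests. *AISTATS*. arXiv:1605.07334.

Chen, Y.-W., Ascarza, E., and Netzer, O. (2025). Policy-aware experimentation: Strategic sampling for optimized targeting policies. Working paper.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162.

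Dinur, I., Guruswami, V., Khot, S., and Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5).

Dinur, I. and Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters*, 89(5).

Frazier, P., Powell, W., and Dayanik, S. (2009). The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing*, 21(4).

Golovin, D., Krause, A., and Ray, D. (2010). Near-optimal Bayesian active learning with noisy observations. *NeurIPS*.

Guha, S. and Munagala, K. (2007). Approximation algorithms for budgeted learning problems. *STOC*.

Higbee, S. D. (2026). Experimental design for policy choice. arXiv:2609.10971.

Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. (2020). An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*.

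Lu, H., Simester, D., and Zhu, Y. (2023). Optimizing scalable targeted marketing policies with constraints. SSRN 4668582.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1).

O'Donnell, R., Saks, M., Schramm, O., and Servedio, R. (2005). Every decision tree has an influential variable. *FOCS*.

Onn, S. and Rothblum, U. G. (2004). Convex combinatorial optimization. *Discrete & Computational Geometry*, 32.

Picheny, V., Ginsbourger, D., Roustant, O., Haftka, R. T., and Kim, N.-H. (2010). Adaptive designs of experiments for accurate approximation of a target region. *Journal of Mechanical Design*, 132(7).

Topkis, D. M. (1984). Adjacency on polymatroids. *Mathematical Programming*, 30.

Tosh, C. and Hsu, D. (2020). Diameter-based interactive structure discovery. *AISTATS*.

Wagenmaker, A., Simchowitz, M., and Jamieson, K. (2021). Task-optimal exploration in linear dynamical systems. *ICML*.

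Wang, Y. and Powell, W. B. (2018). Finite-time analysis for the knowledge-gradient policy. *SIAM Journal on Control and Optimization*, 56(2).

# Web Appendix

## A. Proof of Proposition 1

We establish four properties:

1. a formula for the effect of a batch on $U$;
2. a resampling identity for sequential designs;
3. stability of the loss when the posterior mean is shrunk;
4. a bound on the progress of a greedy batch.

### Curvature

The function $z\mapsto V(\tau_0+\Theta z)$ is convex and Lipschitz, with gradient $\Theta^\top\pi^*(z)$ almost everywhere. Differentiating the Gaussian density shows that $H$ is the Hessian of its Gaussian average. Hence $H$ is symmetric and positive semidefinite.

Suppose $Z-\mu=\zeta+\zeta'$, where $\zeta$ and $\zeta'$ are independent centered Gaussians and $\zeta$ has covariance $\Gamma$. Then $\mathbb E[\zeta\mid Z]=\Gamma\Sigma^{-1}(Z-\mu)$, so

$$\mathbb E\langle\pi^*(Z),\Theta\zeta\rangle=\operatorname{tr}(H\Gamma).\tag{A1}$$

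In particular, $U=\operatorname{tr}(H\Sigma)$.

Now suppose a batch and its assignments are independent of $Z$ given the current history. Let the resulting posterior be $\mathcal N(\mu',\Sigma')$, with value $U'$ in (1). Condition on the batch and its assignments, and apply (A1) to $\zeta=Z-\mu'$. This gives

$$\mathbb EU'=\mathbb E\operatorname{tr}(H\Sigma').\tag{A2}$$

We record a special case. Consider one unconstrained customer whose effect has prior $\mathcal N(\pm z\sigma,\sigma^2)$. If a fixed experiment leaves a fraction $x$ of the variance, the loss $L'$ after it satisfies

$$\mathbb EL'\le\mathbb EU'=\sigma\phi(z)\,x.\tag{A3}$$

### Resampling

**Lemma 1.** *Start from the posterior $\mathcal N(\mu,\Sigma)$. Let any sequential continuation produce data $\mathcal D$ and posterior $\mathcal N(\mu',\Sigma')$. There is a random feasible policy $\pi^\circ$, independent of $\mathcal D$ and distributed as $\pi^*(Z)$, such that*

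$$\mathbb E\big[V(\tau)-\langle\pi^\circ,\tau\rangle\big]=\delta,\qquad\text{where }\ \delta=\mathbb E\operatorname{tr}\big(H(\Sigma-\Sigma')\big).$$

*Proof.* Given $(\mathcal D,Z)$, draw $\zeta\sim\mathcal N(0,\Sigma-\Sigma')$ and set

$$Z^\circ=\mu+\zeta+(Z-\mu'),\qquad\pi^\circ=\pi^*(Z^\circ).$$

Given $\mathcal D$, the vectors $\zeta$ and $Z-\mu'$ are independent centered Gaussians whose covariances sum to $\Sigma$. So $Z^\circ\sim\mathcal N(\mu,\Sigma)$, independently of $\mathcal D$. It follows that $\mathbb EV(\tau)=\mathbb E\langle\pi^\circ,\tau_0+\Theta Z^\circ\rangle$, and the loss of $\pi^\circ$ equals

$$\mathbb E\langle\pi^\circ,\Theta(Z^\circ-Z)\rangle=\mathbb E\langle\pi^\circ,\Theta\zeta\rangle+\mathbb E\langle\pi^\circ,\Theta(\mu-\mu')\rangle .$$

The first term is $\delta$, by (A1) applied to $Z^\circ$ conditionally on $\mathcal D$. The second is zero, because $\pi^\circ$ is independent of $\mu'$ and $\mathbb E\mu'=\mu$. □

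### Stability

This is the only step that uses the edge structure in Assumption 1.

**Lemma 2.** *Let $\nu\in\mathbb R^{NK}$ and $R\sim\mathcal N(0,C)$, with $\sum_x\sqrt{C_{xx}}\le S$. Define $F(t)=\mathbb EV(t\nu+R)-tV(\nu)$ for $t>0$. Then for $0\le\eta\le1/2$,*

$$F(1-\eta)\le e^{16\eta\Lambda}\big(F(1)+\rho\big).$$

*Proof.* Put $\lambda=8\Lambda$ and $\beta=e^{-\ell}\sum_x\sqrt{C_{xx}}$, so that $\beta\le\rho/2$. Since $(1-\eta)^{-1}\le e^{2\eta}$, it suffices to prove, for every covariance $C$, that

$$F(1-\eta)\le(1-\eta)^{-\lambda}\big(F(1)+2\beta\big).\tag{A4}$$

Both sides are continuous in $C$, so we may assume that $C$ is nonsingular.

We may also assume that $\Pi$ is a polytope. Take a dense sequence $\pi^{(1)},\pi^{(2)},\dots$ in $\Pi$, and replace $\mathcal C$ by the convex hull of $A\pi^{(1)},\dots,A\pi^{(k)}$. The resulting functions $V_k$ converge to $V$ and are bounded in absolute value by $\|\cdot\|_1$. So (A4) passes to the limit.

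*Step 1: Edge directions lie in few small subspaces.* Let $\pi$ be in the relative interior of an edge $e$ of $\Pi$. Let $\mathcal E$ be the direction space of the smallest face of $\Pi_0$ that contains $\pi$. This face contains $e$.

If $y\in\mathcal E\cap\ker A$, then $\pi\pm\epsilon y\in\Pi$ for small $\epsilon$, so $y$ is parallel to $e$. Hence $\dim\mathcal E\le m+1$. The direction space of a face is spanned by the directions of its edges. So all edge directions of $\Pi$ lie in at most $M^{m+1}$ subspaces, each of dimension at most $m+1$.

Call $R$ *typical* if $\langle y,R\rangle^2\le\lambda\,y^\top Cy$ for every $y$ in these subspaces. On one subspace, the supremum of $\langle y,R\rangle^2/y^\top Cy$ is chi-squared with at most $m+1$ degrees of freedom. Since $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$,

$$\mathbb P(R\text{ is not typical})\le(\sqrt2M)^{m+1}e^{-\lambda/4}\le e^{-2\ell}.$$

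By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|R\|_1\mathbf 1\{R\text{ is not typical}\}\big]\le\beta.\tag{A5}$$

*Step 2: The Hessian is carried by the edges.* For an edge $e$, let $d_e$ be the difference of its endpoints. Let $\mathcal K_e\subseteq d_e^\perp$ be its normal cone, with surface measure $\sigma$.

The function $V$ is piecewise linear, and its gradient jumps by $\pm d_e$ across $\mathcal K_e$. Let $\varphi_C$ be the density of $R$. The Hessian of $x\mapsto\mathbb EV(x+R)$ at $t\nu$ is then

$$\sum_eh_e(t)\,d_ed_e^\top,\qquad h_e(t)=\frac1{\|d_e\|}\int_{\mathcal K_e}\varphi_C(x-t\nu)\,d\sigma(x)\ge0 .$$

Let $G(t)=F(t)-tF'(t)$. Since $V$ is positively homogeneous, $G(t)=\mathbb E\langle\nabla V(t\nu+R),R\rangle$. The Hessian formula and Gaussian integration by parts give

$$F''(t)=\sum_eh_e(t)\langle d_e,\nu\rangle^2,\qquad G(t)=\sum_eh_e(t)\,d_e^\top Cd_e .$$

Call $e$ *remote at $t$* if $t^2\langle d_e,\nu\rangle^2>\lambda\,d_e^\top Cd_e$. Let $r(t)$ be the contribution of the remote edges to $F''(t)$. Then

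$$F''(t)\le\lambda t^{-2}G(t)+r(t).\tag{A6}$$

*Step 3: Remote edges contribute little.* Fix an edge with $\langle d_e,\nu\rangle\ne0$. The map $(x,t)\mapsto R=x-t\nu$ is injective on $\mathcal K_e\times(0,\infty)$, with Jacobian $|\langle d_e,\nu\rangle|/\|d_e\|$. It satisfies $\langle d_e,R\rangle=-t\langle d_e,\nu\rangle$. So if $e$ is remote at $t$, then $R$ is not typical. Changing variables gives

$$\int_0^\infty t\,r(t)\,dt\le\mathbb E\Big[\mathbf 1\{R\text{ is not typical}\}\sum_{e\text{ crossed}}|\langle d_e,R\rangle|\Big],$$

where $e$ is *crossed* if the ray $\{R+t\nu:t>0\}$ meets $\mathcal K_e$.

Almost surely the ray avoids all normal cones of codimension two or more. The crossed edges then form the path followed by the optimal vertex as $t$ increases. Along this path $\langle\pi,\nu\rangle$ increases. By the relation above, $\langle\pi,R\rangle$ decreases. The sum therefore telescopes, and it is at most $\|R\|_1$ because $\Pi\subseteq[0,1]^{NK}$. By (A5),

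$$\int_0^\infty t\,r(t)\,dt\le\beta.\tag{A7}$$

*Step 4: Integration.* Since $G'=-tF''$, (A6) gives $(t^\lambda G)'\ge-t^{\lambda+1}r(t)$. With (A7), this implies

$$G(u)\ge(t/u)^\lambda G(t)-\beta\qquad(u\ge t).$$

Also $(F/t)'=-G/t^2$ and $0\le F\le\mathbb E\|R\|_1$. Hence

$$F(t)=t\int_t^\infty\frac{G(u)}{u^2}\,du\ge\frac{G(t)}{\lambda+1}-\beta .$$

Substituting $G=F-tF'$ gives $tF'+\lambda F+(\lambda+1)\beta\ge0$. Thus $t^\lambda\big(F(t)+(1+1/\lambda)\beta\big)$ is nondecreasing in $t$. Comparing $t=1-\eta$ with $t=1$ proves (A4). □

**Lemma 3.** *In the setting of Lemma 1, let $L'$ be the loss from stopping after $\mathcal D$. For $0\le\eta\le1/2$,*

$$\eta U\le\delta+e^{16\eta\Lambda}(\mathbb EL'+\rho).$$

*Proof.* Given $\mathcal D$, write $\tau=\nu+R$ with $\nu=\mathbb E[\tau\mid\mathcal D]$. Posterior variances never exceed prior variances, so Lemma 2 applies, and $F(1)=L'$. Since $\pi^\circ$ is feasible,

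$$V\big((1-\eta)\nu+R\big)\ge\langle\pi^\circ,\tau\rangle-\eta\langle\pi^\circ,\nu\rangle .$$

Put $\bar V=\mathbb EV(\tau)$. The left side has expectation $\mathbb EF(1-\eta)+(1-\eta)(\bar V-\mathbb EL')$. By Lemma 1,

$$\mathbb E\langle\pi^\circ,\tau\rangle=\bar V-\delta,\qquad\mathbb E\langle\pi^\circ,\nu\rangle=\langle\mathbb E\pi^*(Z),\bar\tau\rangle=\bar V-U .$$

Therefore $\eta U\le\delta+\mathbb EF(1-\eta)-(1-\eta)\mathbb EL'$. Drop the last term and apply Lemma 2. □

### Greediness

Run Algorithm 1 and the benchmark design on the same $Z$, assignments and errors. Let $I^*$ be the set that the benchmark enrolls. After $t$ batches, let $I_t$ be our enrolled set, and let $H_t$ and $U_t$ be given by (1). Define

$$Q(I)=\operatorname{tr}\big(H_t\Sigma(I)\big),\qquad u_t=\mathbb EU_t,\qquad\delta_t=\mathbb E\big[Q(I_t)-Q(I_t\cup I^*)\big].$$

We have $u_t=\mathbb EQ(I_t)$. By (A2), $u_{t+1}=\mathbb EQ(I_{t+1})\le u_t$.

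**Lemma 4.** *With $\gamma=b/(2(1+\kappa)n)$, we have $u_t-u_{t+1}\ge\gamma(\delta_t-\rho)$.*

*Proof.* Let $I^r$ be the enrolled set after $r$ steps of the next batch, and let $\Gamma=\Sigma(I^r)$. Adding customer $j$ with assignment $w$ lowers $Q$ by

$$\Delta_j(w)=y^\top H_ty,\qquad y=\frac{\Gamma k_j(w)}{\sqrt{1+k_j(w)^\top\Gamma k_j(w)}} .$$

The exact score $\bar\Delta_j$ is the average of $\Delta_j(w)$ over assignments.

For $X\succeq0$ we have $(\Gamma^{-1}+X)^{-1}\succeq\Gamma-\Gamma X\Gamma$. Also $k_j^\top\Gamma k_j\le\kappa$. Hence

$$Q(I^r)-Q(I_t\cup I^*)\le Q(I^r)-Q(I^r\cup I^*)\le(1+\kappa)\sum_{j\in I^*\setminus I^r}\Delta_j(W_j).$$

Neither design sees $W_j$ or $Y_j$ before enrolling $j$. So for each fixed $w$, the variable $\mathbf 1\{j\in I^*\setminus I^r\}\Delta_j(w)$ is independent of $W_j$. Taking expectations gives

$$\mathbb E\big[Q(I^r)-Q(I_t\cup I^*)\big]\le(1+\kappa)n\,\mathbb E\max_j\bar\Delta_j.\tag{A8}$$

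The maximum is over the remaining eligible customers, and it is zero if there are none.

Suppose an estimate $\hat H$ is used, and write $\Sigma=\Sigma(I_t)$. Since $yy^\top\preceq\Sigma$, every score has error at most $\|\Sigma^{1/2}(\hat H-H_t)\Sigma^{1/2}\|_F$. One draw contributes the outer product of $\Sigma^{1/2}\Theta^\top\pi^*$, whose norm is at most $S$, with a standard normal vector in $\mathbb R^D$. The expected error is thus at most $S\sqrt{D/J}$.

So, with or without estimation, the enrolled customer's exact score falls short of the maximum by at most $\rho/((1+\kappa)n)$ in expectation.

Set $x_r=\mathbb E[Q(I^r)-Q(I_t\cup I^*)]-\rho$. Then (A8) gives $x_r\le(1+\kappa)n\,(x_r-x_{r+1})$. If $x_0=\delta_t-\rho$ is nonnegative, iterating yields

$$u_t-u_{t+1}=x_0-x_b\ge\big(1-e^{-b/((1+\kappa)n)}\big)x_0\ge\gamma x_0 .$$

If $x_0<0$, the claim follows from $u_{t+1}\le u_t$. □

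### Conclusion

Running the benchmark after batch $t$, and reusing outcomes already seen, is a sequential continuation. The benchmark's own policy is available at its end, so the unconditional expectation of $L'$ is at most $\rho$. Averaging Lemma 3 over our history gives

$$\delta_t-\rho\ge\eta u_t-3\rho\,e^{16\eta\Lambda}.$$

Let $y_t=\log\big(u_t/(96\Lambda\rho)\big)$. This sequence is nonincreasing, and $y_0\le\ell$ because $u_0\le S$. While $y_t\ge1$, choose $\eta=y_t/(16\Lambda)\le1/16$. Then

$$\delta_t-\rho\ge\frac{u_ty_t}{16\Lambda}-\frac{u_t}{32\Lambda}\ge\frac{u_ty_t}{32\Lambda}.$$

Lemma 4 now gives $y_{t+1}\le\big(1-\gamma/(32\Lambda)\big)y_t$. The hypothesis on $bB$ says that $\gamma B\ge32\Lambda\log\ell$, so $y_B\le1$. The final loss is at most $u_B\le96e\Lambda\rho\le261\Lambda\rho$. □

## B. Proof of Proposition 2

Auxiliary symbols in Appendices B and C are local to each construction. A *probe* for a coordinate of $Z$ is an eligible customer with zero net effect, whose outcome under either assignment is that coordinate plus standard normal noise. In all the constructions, only probes are eligible. A coordinate is *touched* once one of its probes is enrolled. Under any design, the untouched coordinates keep their independent standard normal distribution given the data.

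**Construction.** Put

$$q=B+1,\quad w=q^6,\quad h=q^8,\quad d=q^{24},\quad s=q^{32},\quad g=\sqrt{2w\log2}\ge q^3 .$$

The coordinates of $Z$ are triples $(t,r,u)$ with $0\le t<q$, $1\le r\le d$ and $1\le u\le3s$. Thus $D=3q^{57}$. Each coordinate has $w$ probes, and one further customer whose net effect equals that coordinate. So $N\le6q^{63}\le B^{64}$ and $S=D$.

Take a complete $2^w$-ary tree whose internal nodes have depths $0,\dots,q-1$. Give each internal node $x$ of depth $t$ a block of coordinates $\{(t,r,u_{x,r}):1\le r\le d\}$. We choose the blocks so that:

(∗) No set of $s$ coordinates meets the blocks of $s$ different nodes in at least $h$ places each.

Such a choice exists. Draw the $u_{x,r}$ independently and uniformly. A fixed set of $s$ coordinates meets a given block in $h$ or more places with probability at most $3^{-h}$. So (∗) fails with probability at most $(D\,2^{wq}3^{-h})^s<1$.

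By Hoeffding's inequality and a union bound, there are $2^w$ vectors in $\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $1/w$. Label the arcs leaving $x$ with these vectors, placed on the block of $x$.

Each root-to-leaf path, with labels $f_0,\dots,f_{q-1}$, defines the treatment probabilities $\frac12\mathbf 1+\sum_tf_t$ for the $D$ customers who are not probes. Let $\mathcal C$ be the convex hull of these vectors. Let $A$ project onto those customers, and let $\Pi_0$ be the unit cube. We ignore the profit $\frac12\langle\mathbf 1,Z\rangle$, which is common to all policies.

**A sequential design.** There are $2^{wq}$ paths, each with centered Gaussian profit of variance $q$. So $\mathbb EV\le qg$.

Start at the root. At each node, enroll all probes of its block and follow the arc with the largest posterior mean. This uses $n=qdw=q^{31}$ customers.

By the Sudakov–Fernique inequality, each step earns in expectation at least $\sqrt{(w-1)/(w+1)}$ times the expected maximum of $2^w$ independent standard normals. For large $q$ this is at least $g-1$. So the loss is at most $\rho=q$, and $\mathbb EV\ge q(g-1)$.

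**Batched designs.** Consider a design with at most $B$ batches and at most $Bn\le s$ enrollments. A node *opens* in the first batch that brings the number of touched coordinates in its block to at least $h$. This event is known before that batch's outcomes are seen. By (∗), fewer than $s$ nodes ever open.

When $x$ opens, let $R_x$ be the restriction of $Z$ to the coordinates of its block that earlier batches did not touch. Put $\epsilon=h\|Z\|_\infty/\sqrt d$. For each arc $f$ leaving $x$,

$$\langle f,Z\rangle\le\langle f,R_x\rangle+\epsilon .$$

Given the information available when $x$ opens, $\langle f,R_x\rangle$ is centered Gaussian with variance at most one.

Let $\Xi_1$ be the maximum of zero and all these variables. Let $\Xi_2$ be the same maximum over only those arcs whose child opens no later than the parent. These arcs are identified when the parent opens, and there are fewer than $s$ of them. Bounding each maximum by a sum of exponential moments gives

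$$\mathbb E\Xi_1\le\sqrt{2\log(s2^w)}\le g+1,\qquad\mathbb E\Xi_2\le\sqrt{2\log s}\le q .$$

Also $q\,\mathbb E\epsilon\le1$. An arc leaving a node that never opens has posterior mean at most $\mathbb E[\epsilon\mid\text{data}]$.

Every path has $B+1$ internal nodes. So either one of them never opens, or some child on the path opens no later than its parent. The posterior expected profit of every path is therefore at most

$$\mathbb E\big[(q-1)\Xi_1+\Xi_2+q\epsilon\mid\text{data}\big].$$

The design's loss is thus at least

$$q(g-1)-(q-1)(g+1)-q-1=g-3q\ge q^2\ge B\rho .\qquad\square$$

## C. Proof of Proposition 3

We use two published results.

- **Dinur and Safra (2004).** Consider a monotone formula of size $q$ that is an AND of ORs of ANDs of variables. For every fixed $\varepsilon>0$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within a factor $2^{(\log q)^{1-\varepsilon}}$.
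- **Dinur et al. (2005).** For every fixed $f\ge3$, it is NP-hard to approximate minimum vertex cover in $f$-uniform hypergraphs within any constant factor below $f-1$.

Each reduction tries every value $k$ of the optimum, simulates the supposed design on a draw from the prior, and keeps the smallest valid solution. Simulating Gaussians to polynomial precision, and rounding $\rho$ up to a rational within a factor of two, do not affect the argument. Inputs are assumed to be sufficiently large.

### Part (a)

**Construction.** Call the ORs *clauses* and the inner ANDs *options*. Let $q$ be the number of variable occurrences, $c\le q$ the number of clauses, and $|o|$ the number of variables in option $o$. Put

$$T=q^5,\qquad z=\big\lceil4\sqrt{\log T}\big\rceil,\qquad d=T^{20},\qquad a=d\,\psi(z).$$

Then $\psi(z)\ge T^{-9}$, so $\sqrt d\le a/T$. For each variable $x$ and each $r\le d$, create a coordinate $Z_{xr}$ with $T+1$ probes.

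Build an acyclic network with the clauses in series and the options of each clause in parallel. Option $o$ is a chain with one link for each pair $(x,r)$ with $x\in o$. That link consists of two parallel arcs, with profits $(Z_{xr}-z)/|o|$ and $0$.

Two partitions encode the choice of a source-to-sink path:

- Each arc from $u$ to $u'$ is a customer in region $u$ and category $u'$.
- Each internal node $u$ adds a zero-profit customer in region $u$ and category $u$.
- Each of these regions and categories must contain exactly one treated customer in expectation.
- The probes form one further region and category, with no restriction.

On the arcs, the feasible policies are exactly the unit flows, which are mixtures of paths. The number of customers satisfies $dT\le N\le qd(T+4)\le q^{107}$.

Let $P_x=\sum_r(Z_{xr}-z)_+$. It has mean $a$, and $\mathbb E|P_x-a|\le\sqrt d\le a/T$. With full information, an option earns the average of $P_x$ over its variables. Hence

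$$ca\le\mathbb EV\le ca+cqa/T.\tag{C1}$$

**A satisfying assignment gives a good design.** Suppose $k$ true variables satisfy the formula. Choose one satisfied option in each clause.

For each true $x$ and each $r$, enroll one probe, and flag the pair if the outcome exceeds $z/2$. A pair is flagged with probability at most $e^{-z^2/16}\le1/T$. If at most $2kd/T+1$ pairs are flagged, follow up each of them with $T$ more probes. This uses at most $n=4kd$ customers.

On the chosen options, take the uncertain arc exactly when its pair was followed up and the follow-up outcomes alone give it a positive posterior mean.

Given $Z_{xr}>z$, the pair goes unflagged with probability at most $e^{-z^2/8}\le1/T$. By Chebyshev's inequality, the other pairs produce more than $2kd/T$ flags with probability at most $T/(kd)\le1/T$, independently of $Z_{xr}$. By (A3), the follow-up rule itself loses at most $\phi(z)/(1+T)$.

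So, before division by $|o|$, each link earns at least $\psi(z)\big(1-(z^2+5)/T\big)$ in expectation. By (C1), the design has loss at most

$$\rho=2q^2a/T .$$

Since $S\le qd$, we also have $S/\rho\le T^{10}\le N$.

**A good design gives a satisfying assignment.** Take a design with at most $\alpha n$ enrollments and loss at most $N^{1/107}\rho\le q\rho$. Declare $x$ true if at least $d/2$ of its coordinates are touched. At most $8\alpha k$ variables are declared true.

By Jensen's inequality,

$$\sum_r\big(\mathbb E[Z_{xr}\mid\text{data}]-z\big)_+\le\mathbb E[P_x\mid\text{data}].$$

Each untouched coordinate contributes $0$ on the left and $\psi(z)$ on the right. So for a false variable, the gap is at least $a/2$.

Let $\Delta=\max_x|\mathbb E[P_x\mid\text{data}]-a|$, so that $\mathbb E\Delta\le qa/T$. Every policy has posterior expected profit at most $c(a+\Delta)$. If the assignment fails, then some clause has a false variable in every option, and this bound drops by $a/(2q)$. By (C1),

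$$\frac a{2q}\,\mathbb P(\text{the assignment fails})\le q\rho+\frac{q^2a}T .$$

The failure probability is therefore $O(1/q)$. For $\alpha=2^{(\log N)^{1-\varepsilon}}$ we have $8\alpha\le2^{(\log q)^{1-\varepsilon/2}}$. By the theorem of Dinur and Safra, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

### Part (b)

**Construction.** Take $f=\lceil4\alpha\rceil+2$ and an $f$-uniform hypergraph with $v$ vertices and $h$ edges. Make $R=(vh)^2$ copies. Vertex $j$ in copy $r$ has a coordinate $Z_{rj}$ with $R+1$ probes. Edge $e$ in copy $r$ is a customer with net effect

$$\tau_{re}=\sum_{j\in e}Z_{rj}-t,\qquad t=\big\lceil3f\sqrt{\log(R^2v)}\big\rceil .$$

With $z=t/\sqrt f$, this customer's prior loss is $L_0=\sqrt f\,\psi(z)$.

**A cover gives a good design.** Given a vertex cover of size $k$, probe each cover vertex once in every copy. Select the copy with the largest outcome, and probe each of its vertices $T=\lfloor Rk/v\rfloor$ more times. Treat only the customers in that copy whose posterior mean, based on these further outcomes, is positive. This uses at most $n=2Rk$ enrollments.

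Condition on a positive value of $\tau_{re}$, and let $j\in e$ be a cover vertex. Its first-stage outcome, minus any first-stage outcome from another copy, is Gaussian with mean at least $t/f$ and variance at most $4$. By a union bound, copy $r$ is missed with probability at most $Rv\,e^{-t^2/(8f^2)}\le1/R$.

Together with (A3), this shows that each of the $Rh$ customers loses at most $L_0/R+(z^2+3)L_0/(1+T)$. The total is at most $\rho=hv(z^2+4)L_0$, and $S/\rho$ is polynomial in $R$.

**A good design gives a cover.** An $(\alpha,\alpha)$-competitive design has loss at most $\alpha\rho\le RL_0/4$. Every edge with no touched vertex contributes $L_0$ to the posterior loss. So with probability at least $1/2$, there are at most $R/2$ such edges.

In that event, the touched vertices form a cover in at least $R/2$ copies. One of these covers has size at most $2\alpha n/R=4\alpha k$. Since $4\alpha<f-1$, the theorem of Dinur et al. implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □
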